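# Exact Generalization Bounds and Optimal Transfer Rates in Cooperative Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A cooperative system is far more useful if it keeps working when its members change. Mahajan et al. (2022) named this property combinatorial generalization, and bounded the difference between the optimal values of two teams when the dynamics are linear in $d$ agent capabilities. We replace their bound by the exact worst case, for every pair of teams and every discount factor, and do the same for the loss from reusing an optimal policy. For teams that possess every capability, the sensitivity grows as $H^{3/2}$ in the effective horizon $H$, whereas the optimal general simulation lemma gives $H^2$. We then prove a second-order bound. It yields a zero-shot rule for choosing among the policies of $M$ training teams with loss $O(H^2M^{-2/(d-1)})$, under any team distribution when $d\ge3$. For fixed $d$, no library of $M$ policies has a better worst-case rate. The number of teams required is the square root of what existing covering arguments give.

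## 1 Introduction

Consider a restaurant whose kitchen staff changes every evening. The head chef cannot rehearse with every possible crew, so she keeps a few tested plans and picks one when she sees who has arrived. Two things help her. Small differences in skill partly average out over a long service. She also knows how each plan responds to a little more of one skill and a little less of another, so she can do better than copying the plan of the most similar past crew.

Mahajan et al. (2022) call adaptation of this kind *combinatorial generalization* (CG). Their main theorem bounds the change in optimal value between two teams by a simulation argument. The sharpest general simulation lemma, due to Lobel and Parr (2024), cannot be improved for arbitrary pairs of models. Neither result captures the two effects above, which leaves three questions:

- **Q1:** How far apart can the optimal values of two given teams be?
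- **Q2:** How much can one team lose by using the other's optimal policy?
- **Q3:** How many teams must be trained before their policies serve unseen teams well?

We answer **Q1** and **Q2** exactly (Theorems 1 and 2), and give an instance-dependent bound that is never larger than the original one (Theorem 3). We answer **Q3** up to a factor depending only on the number of capabilities (Theorems 4 and 5). Finally, we show that copying the nearest sampled team cannot attain the optimal rate once there are four or more capabilities (Theorem 6).

## 2 Background and Formulation

### Multi-Agent Reinforcement Learning

A *game* is a Dec-POMDP with $n$ agents, finite state, action and observation sets, initial distribution $\rho$ and discount $\gamma\in(0,1)$. It is an MMDP if the state is observed. We write $H=1/(1-\gamma)$.

Policies may be randomized and may depend on action-observation histories. Optimal values are suprema over a fixed policy class, which can be centralized or decentralized. In statements about MMDPs the class contains all policies. A policy that takes capabilities as an input is transferred with that input frozen.

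### MARL with Agent Capabilities

We use the linear model of Mahajan et al. (2022). Agent $i$ has a capability vector $c_i$ in the simplex $\Delta_{d-1}$, where $d\ge2$, and the team has influence weights $a\in\Delta_{n-1}$. The team affects the game only through its *aggregate capability* $x=\sum_i a_ic_i\in\Delta_{d-1}$:

$$R_x(s)=\sum_{j=1}^d x_jr_j(s),\qquad P_x(\cdot\mid s,\mathbf u)=\sum_{j=1}^d x_jP_j(\cdot\mid s,\mathbf u).$$

Here $r_j(s)=(W_Rs)_j$ for a reward matrix $W_R$, and each $P_j$ is a transition kernel. We identify a team with $x$, and represent absent agents by zero weights. The value of a policy is $V_x^\pi=\mathbb E\sum_{t\ge0}\gamma^tR_x(s_t)$, and $V_x^*=\sup_\pi V_x^\pi$.

We normalize $r_j(s)\in[0,1]$, which says that every team has rewards in $[0,1]$. Other ranges follow by an affine rescaling. For two teams $x,y$, put

$$\delta=\mathrm{TV}(x,y)=\tfrac12\|x-y\|_1,\qquad h=\|\sqrt x-\sqrt y\|_2,$$

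with square roots taken coordinatewise.

Theorem 1 of Mahajan et al. (2022) states that in an MMDP

$$|V_x^*-V_y^*|\le\frac{s_{\max}+\gamma dV_{\rm mid}}{\gamma(1-\gamma)}\,\Psi. \tag{1}$$

Here $s_{\max}=\max_s\|W_Rs\|_1$, $V_{\rm mid}=\frac12\max_sV_y^*(s)$, and

$$\Psi=\Big\|\sum_ia_i^x(c_i^x-c_i^y)\Big\|_\infty+\Big\|\sum_i(a_i^x-a_i^y)c_i^y\Big\|_\infty\ \ge\ \|x-y\|_\infty .$$

The rewards of the two teams differ by at most $\delta$, and their kernels by at most $\delta$ in total variation. With these inputs, Theorem 1 of Lobel and Parr (2024) gives

$$|V_x^*-V_y^*|\le\Lambda(\delta):=\frac1{1-\gamma}-\frac{1-\delta}{1-\gamma(1-\delta)}. \tag{2}$$

### Successor Features

If all the $P_j$ coincide, $V_x^\pi$ is linear in $x$, and its coefficients are the successor features of $\pi$ (Barreto et al., 2017). In general we use the one-sided derivatives

$$\psi_j^\pi(y)=\frac{d}{d\epsilon}V^\pi_{y+\epsilon(e_j-y)}\Big|_{\epsilon=0^+},\qquad g^\pi_y=\big(2\sqrt{y_j}\,\psi_j^\pi(y)\big)_{j=1}^d,$$

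whose existence is shown in Appendix A.5. When the kernels coincide, $\psi_j^\pi(y)$ is the $j$th successor feature minus $V_y^\pi$.

## 3 Analysis

Apart from Theorem 3, our upper bounds hold for all Dec-POMDPs. All lower bounds hold already for MMDPs with any number of agents. **Proofs are given in Appendix A.** Below, $x^{\otimes m}$ is the law of $m$ independent draws from $x$.

**Theorem 1 (Exact generalization between team compositions).** *In every game, and for all teams $x,y$,*

$$|V_x^*-V_y^*|\le\Omega(x,y):=\sum_{m\ge1}\gamma^{m-1}\,\mathrm{TV}(x^{\otimes m},y^{\otimes m}).$$

*The same bound holds for $|V_x^\pi-V_y^\pi|$, for every policy $\pi$. For every $x,y,\gamma$, the supremum of $|V_x^*-V_y^*|$ over games equals $\Omega(x,y)$.*

Thus no bound depending only on the teams and the discount can be smaller. The next result compares $\Omega$ with (2).

**Corollary 1.1 (Dependence on the horizon).**

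$$\frac H{60}\min\{1,\sqrt H\,\|x-y\|_\infty\}\ \le\ \Omega(x,y)\ \le\ \min\{\Lambda(\delta),\,H^{3/2}h\}.$$

*Moreover, $\Omega(x,y)<\Lambda(\delta)$ whenever $x\ne y$ have the same support.*

For fixed $d$ and teams bounded away from the boundary of the simplex, $\Omega$ therefore has order $H\min\{1,\sqrt H\delta\}$. By contrast, $\Lambda$ has order $H\min\{1,H\delta\}$.

Transfer bounds are usually obtained by doubling a value bound. The true worst case is the following.

**Theorem 2 (Exact transfer of an optimal policy).** *If $\pi_y^*$ is optimal for $y$, then*

$$V_x^*-V_x^{\pi_y^*}\le\Gamma(x,y):=\inf_{\lambda\ge0}\sum_{m\ge2}\gamma^{m-1}\|x^{\otimes m}-\lambda y^{\otimes m}\|_1 .$$

*For every $x,y,\gamma$, the supremum of the left side over games equals $\Gamma(x,y)$, however ties between optimal policies are broken.*

The choices $\lambda=1$ and $\lambda=0$ give $\Gamma\le\min\{2(\Omega-\delta),\gamma H\}$.

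Bound (1) also uses two statistics of the game, $s_{\max}$ and $V_{\rm mid}$. The saving in the horizon survives when they are kept.

**Theorem 3 (Instance-dependent bound).** *Consider an MMDP with $R_y\ge0$, with no normalization of the $r_j$. Let*

$$\Xi=Hs_{\max}\|x-y\|_\infty+V_{\rm mid}\min\big\{\gamma H\|x-y\|_1,\ 12\sqrt H\,h+20Hh^2\big\}.$$

*Then $|V_x^*-V_y^*|\le\Xi$, and $\Xi$ is at most $\gamma$ times the right side of (1). If $\pi_y^*$ is greedy for $V_y^*(\cdot)$, then $V_x^*-V_x^{\pi_y^*}\le2\Xi$.*

These bounds are of first order in the distance between teams, and the exactness of Theorems 1 and 2 shows that this is unavoidable. We obtain a second-order bound by also recording how each team's policy responds to capabilities.

**Definition 1 (Certificate and grounded team).** For a team $y$ and a policy $\pi$, let

$$\ell_{y,\pi}(x)=V_y^\pi+\langle g_y^\pi,\sqrt x-\sqrt y\rangle-2H^2\|\sqrt x-\sqrt y\|_2^2,$$

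$$z(y,\pi)=\frac{\sqrt y+g_y^\pi/(8H^2)}{\|\sqrt y+g_y^\pi/(8H^2)\|_2}\in\mathbb S^{d-1}.$$

We call $\pi$ *$\eta$-optimal* for $y$ if $V_y^\pi\ge V_y^*-\eta$.

**Theorem 4 (Second-order generalization).** *For all $x,y,\pi$, we have $\ell_{y,\pi}(x)\le V_x^\pi$. If $\pi$ is $\eta$-optimal for $y$ and $\pi'$ is $\eta$-optimal for $x$, then*

$$V_x^*-V_x^\pi\ \le\ V_x^*-\ell_{y,\pi}(x)\ \le\ 2\eta+5H^2\,\|z(x,\pi')-z(y,\pi)\|_2^2 .$$

No action gap, uniqueness of the optimal policy or smoothness of $V^*$ is assumed, and the teams may lie on the boundary of the simplex.

Now fix a measurable training procedure that returns an $\eta$-optimal policy for any given team. Run it on $y_1,\dots,y_M$ to obtain $\pi_1,\dots,\pi_M$. For a new team $x$, the *certificate rule* deploys $\pi_{I(x)}$, where

$$I(x)\in\arg\max_{i\le M}\ \ell_{y_i,\pi_i}(x).$$

The rule needs $x$ and the stored triples $(y_i,V_{y_i}^{\pi_i},g_{y_i}^{\pi_i})$. It takes $O(Md)$ operations and involves no planning or interaction for the new team.

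**Theorem 5 (Optimal rate of combinatorial generalization).**

*(a) Let $d\ge3$. In every game, if $x,y_1,\dots,y_M$ are independent draws from any one distribution over teams, then*

$$\mathbb E\big[V_x^*-V_x^{\pi_{I(x)}}\big]\le2\eta+200\,H^2M^{-2/(d-1)} .$$

*(b) Let $d\ge2$. In every game, one can choose at most $M$ training teams so that the same bound holds for all $x\in\Delta_{d-1}$ simultaneously.*

*(c) For every $d\ge2$, $\gamma$ and $M$, there are an MMDP and a distribution over teams such that any $M$ policies satisfy*

$$\mathbb E_x\min_{i\le M}\big(V_x^*-V_x^{\pi_i}\big)\ge\frac{\gamma}{18000\,d^3}\min\{H,\ H^2M^{-2/(d-1)}\}.$$

The loss never exceeds $H$. Hence, for fixed $d$, $\gamma\ge\frac12$ and $\eta=0$, the upper and lower bounds match in both $H$ and $M$.

**Corollary 5.1 (Library size).** *Fix $d\ge2$, and let $\gamma\ge\frac12$ and $0<\varepsilon<1/(36000d^3)$. In the worst case over games, the number of policies needed so that every team has an $\varepsilon H$-optimal one is*

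$$\Theta_d\big((H/\varepsilon)^{(d-1)/2}\big).$$

Covering the simplex and applying (1) or (2) gives order $(H/\varepsilon)^{d-1}$, the square of this quantity.

The oracle of Mahajan et al. (2022) copies the available team that is nearest in $\|\cdot\|_\infty$. On sampled teams, this choice of rule costs a polynomial factor.

**Theorem 6 (Nearest-team transfer).** *For every $d\ge3$, $\gamma$ and $M$, there are an MMDP and a team distribution for which deploying the optimal policy of the $\|\cdot\|_\infty$-nearest of $M$ sampled teams has expected loss at least*

$$\frac{\gamma H}{64d}\,M^{-1/(d-2)}.$$

For $d\ge4$, this decays strictly more slowly in $M$ than the bound of Theorem 5(a).

## 4 Results and Discussion

### 4.1 Generalization Bounds

Take $\gamma=0.99$, $x=(0.5,0.5)$ and $y=(0.501,0.499)$. Bound (1) can be as large as $10.2$, and (2) is about $9.1$. Corollary 1.1 gives $\Omega<1.01$.

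The bounds also cover changes of population. Suppose that $n$ agents have equal influence and that every coordinate of $x$ is at least $\beta>0$. Removing agent $n$ and renormalizing gives $y=x+(x-c_n)/(n-1)$. Since $h^2\le\sum_j(x_j-y_j)^2/x_j$,

$$\frac{|V_x^*-V_y^*|}{H}\le\frac{\sqrt{2H/\beta}}{n-1}.$$

Such a team tolerates the loss of a member once $n\gg\sqrt{H/\beta}$. In the worst case, (1) and (2) require $n\gg H$.

### 4.2 Utilizing Information of Agent Capabilities

Mahajan et al. (2022) argue from experiments that agents must ground capabilities in their effect on the task. Theorems 5 and 6 give a formal counterpart. Both rules see the new team's capabilities and can use the same library. The rule that also uses values and their sensitivities has a better exponent.

Theorem 5(c) limits the reuse of $M$ fixed policies. It does not apply to a method that learns the kernels $P_j$ and plans again for each team.

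## 5 Related Work

**Simulation lemmas** originate with Kearns and Singh (2002). The version of Lobel and Parr (2024) is tight when only one-step errors are known. Theorem 1 improves on it by using the shared mixture weights. Variance and Hellinger arguments are known to save a factor $\sqrt H$ in other problems (Azar et al., 2013; Foster et al., 2024), and Theorem 3 adapts that technique. The contribution of Theorems 1 and 2 is exactness for each pair of teams. Their proofs use the classical data-processing and Neyman–Pearson arguments.

**Policy libraries** have been studied through Lipschitz coverings of contextual MDPs (Modi et al., 2018) and suboptimal coverings of linear control problems (Preiss and Sukhatme, 2021). Cho et al. (2026) give first-order volume bounds, including a conditional lower bound. Their loss is measured against performance on the source task, so that lower bound does not conflict with Corollary 5.1. Chapman et al. (2025) obtain a quadratic error by linearizing a smooth model in the context and optimizing a context-dependent policy in the linearized model. We deploy an already trained policy unchanged. Zhao and Li (2026) study successor-feature transfer between objectives in cooperative teams.

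**Convex approximation** is the source of the exponent $2/(d-1)$. Covering points after displacing them along a normal or subgradient is the idea of Dudley (1974) and Bronshtein and Ivanov (1975), and is related to the parametrization of Minty (1962). Maxima of quadratic minorants are used in max-plus methods (Fleming and McEneaney, 2000), where Gaubert et al. (2011) establish this exponent for smooth semiconvex functions. What we add is a curvature bound of order $H^2$ valid on the whole simplex, a distribution-free guarantee for policies, and games matching it in both $H$ and $M$. We also use the standard packing argument for nearest-neighbor distances (see Biau and Devroye, 2015), and our hard games pay a kernel scoring rule (Gneiting and Raftery, 2007).

## 6 Conclusion and Future Work

For linear capabilities, we determined the worst-case value difference and transfer loss exactly, and found the optimal rate at which a policy library generalizes. The dependence of that rate on $d$ remains open within a factor of order $d^3$. Our extremal games have many states, so sharper bounds may hold for small state spaces. The certificate rule assumes exact values and sensitivities at the training teams, and we have not analyzed the cost of estimating them or tested the rule empirically.

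## References

- Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Barreto, A., et al. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.
- Biau, G. and Devroye, L. *Lectures on the Nearest Neighbor Method*. Springer, 2015.
- Bronshtein, E. M. and Ivanov, L. D. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 1975.
- Chapman, J., Karhadkar, K., and Montúfar, G. Zero-shot context generalization in reinforcement learning from few training contexts. arXiv:2507.07348, 2025.
- Cho, J.-H., Zhang, H., Du, S., Dong, R., and Wu, C. Formalizing and estimating task-space complexity for zero-shot generalization. arXiv:2606.20967, 2026.
- Dudley, R. M. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.
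- Fleming, W. H. and McEneaney, W. M. A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering. *SIAM Journal on Control and Optimization*, 2000.
- Foster, D. J., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.
- Gaubert, S., McEneaney, W., and Qu, Z. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. arXiv:1109.5241, 2011.
- Gneiting, T. and Raftery, A. E. Strictly proper scoring rules, prediction, and estimation. *JASA*, 2007.
- Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- Lobel, S. and Parr, R. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
- Mahajan, A., Samvelyan, M., Gupta, T., Ellis, B., Sun, M., Rocktäschel, T., and Whiteson, S. Generalization in cooperative multi-agent systems. arXiv:2202.00104, 2022.
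- Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 1962.
- Modi, A., Jiang, N., Singh, S., and Tewari, A. Markov decision processes with continuous side information. *ALT*, 2018.
- Preiss, J. A. and Sukhatme, G. S. Suboptimal coverings for continuous spaces of control tasks. arXiv:2104.11865, 2021.
- Zhao, Z. and Li, S. Is per-agent policy composition safe? Rethinking successor-feature transfer in cooperative multi-agent reinforcement learning. arXiv:2608.11658, 2026.

## A Proofs

### A.1 Two lemmas

Let $\mathcal W$ be the set of nonempty finite words over $\{1,\dots,d\}$. For $w=w_1\cdots w_m$, put $x^w=\prod_kx_{w_k}$ and $\mu_x(w)=\gamma^{m-1}x^w$. The measure $\mu_x$ has mass $H$. We will use

$$\sum_{m\ge1}\gamma^{m-1}m=H^2,\qquad\sum_{m\ge1}\gamma^{m-1}\sqrt m\le H^{3/2},\qquad\sum_{m\ge H/2}\gamma^{m-1}\ge\frac H2. \tag{3}$$

The second estimate follows from Cauchy–Schwarz. The third sum omits fewer than $H/2$ terms of the full series, each at most $1$.

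**Lemma 1 (Values as tests on words).**

*(i) For each policy $\pi$ there is $\phi^\pi:\mathcal W\to[0,1]$ such that $V_x^\pi=\langle\mu_x,\phi^\pi\rangle$ for all $x$. On words of length one, $\phi^\pi$ does not depend on $\pi$.*

*(ii) Let $L\ge2$. Suppose $\phi_1,\dots,\phi_K:\mathcal W\to[0,1]$ agree on words of length one and vanish on words longer than $L$. Then there is a finite MMDP in which*

$$V_x^\pi=\sum_kp^\pi(k)\langle\mu_x,\phi_k\rangle$$

*for all $x,\pi$, where $p^\pi$ is the law of the first action of agent 1.*

*Proof.* (i) Draw $J_0,J_1,\dots$ independently from $x$. At time $t$, pay $r_{J_t}(s_t)$ and move according to $P_{J_t}$. Since $J_t$ is independent of the history up to and including $\mathbf u_t$, this reproduces the trajectory law and expected rewards of team $x$.

For $|w|=m$, let $\phi^\pi(w)$ be the expectation of $r_{w_m}(s_{m-1})$ when $\pi$ is run with the successive kernels $P_{w_1},\dots,P_{w_{m-1}}$. This does not involve $x$. Conditioning on $J_0,\dots,J_{m-1}$ gives

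$$\mathbb E R_x(s_{m-1})=\sum_{|w|=m}x^w\phi^\pi(w).$$

Multiply by $\gamma^{m-1}$ and sum. For $m=1$ we have $\phi^\pi(j)=\mathbb E_\rho r_j$.

(ii) The states are an initial state $s_0$, an absorbing state with zero rewards, and the pairs $(k,w)$ with $1\le|w|<L$. If agent 1 plays $k$ at $s_0$, the kernel $P_j$ moves to $(k,j)$. All other actions are ignored. From $(k,w)$, the kernel $P_j$ moves to $(k,wj)$ if $|wj|<L$, and to the absorbing state otherwise.

Set $r_j(s_0)=\phi_1(j)$ and $r_j(k,w)=\phi_k(wj)$. With one-hot states, these rewards have the form $(W_Rs)_j$. Given the first action $k$, the expected reward at time $m-1$ is $\sum_{|w|=m}x^w\phi_k(w)$. ∎

For the second lemma, work in the complex $L^2$ space of the uniform probability measure on $[0,m^{-1/2}]$. For an integer $C$, let $T_m(C)$ be the unit vector $\xi\mapsto e^{\mathrm i\xi C}$. Let $\tau_m(p)=\mathbb E\,T_m(C)$ for $C\sim\mathrm{Bin}(m,p)$.

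**Lemma 2 (Separation of binomials).** *For $m\ge1$ and $p,q\in[0,1]$,*

$$\|\tau_m(p)-\tau_m(q)\|^2\ge\tfrac1{112}\min\{1,m(p-q)^2\}.$$

*Proof.* Assume $\omega=q-p>0$. We have $\tau_m(t)=\chi_t^m$, where $\chi_t(\xi)=1-t+te^{\mathrm i\xi}$. For $0\le\xi\le m^{-1/2}$,

$$1\ge|\chi_t|^2=1-2t(1-t)(1-\cos\xi)\ge1-\frac1{4m}.$$

Thus $|\chi_t|^2\ge|\chi_t|^{2m}\ge\frac34$. Since $\partial_t\arg\chi_t=\sin\xi/|\chi_t|^2$, the phase difference between $\chi_q^m$ and $\chi_p^m$ is

$$\vartheta(\xi)=m\int_p^q\frac{\sin\xi}{|\chi_t|^2}\,dt .$$

It satisfies $\vartheta(0)=0$ and

$$\vartheta'(\xi)=m\int_p^q\Big(\frac{\cos\xi}{|\chi_t|^2}+\frac{2t(1-t)\sin^2\xi}{|\chi_t|^4}\Big)dt\in\Big[\frac{m\omega}2,\,3m\omega\Big].$$

Also,

$$|\chi_p^m-\chi_q^m|^2\ge4|\chi_p\chi_q|^m\sin^2(\vartheta/2)\ge3\sin^2(\vartheta/2).$$

Put $b=\sqrt m\,\omega/2$, so that $\vartheta(m^{-1/2})\ge b$. Changing variables gives

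$$\|\tau_m(p)-\tau_m(q)\|^2\ge\frac{3\sqrt m}{3m\omega}\int_0^b\sin^2\frac t2\,dt=\frac14\Big(1-\frac{\sin b}b\Big).$$

For $b\le1$, the bracket is at least $b^2/6-b^4/120\ge b^2/7$. For $b\ge1$, it is at least $1-\sin1\ge1/7$. The claim follows. ∎

### A.2 Exact generalization between team compositions

*Proof of Theorem 1.* By Lemma 1(i),

$$V_x^\pi-V_y^\pi=\langle\mu_x-\mu_y,\phi^\pi\rangle\le\sum_w(\mu_x(w)-\mu_y(w))_+=\Omega(x,y).$$

Exchanging $x$ and $y$, and taking suprema over $\pi$, proves both upper bounds.

For sharpness, apply Lemma 1(ii) with $K=1$ and $\phi_1(w)=\mathbf 1\{x^w>y^w,\ |w|\le L\}$. Then $V_x^*-V_y^*$ is the $L$th partial sum of the series defining $\Omega$. Let $L\to\infty$. ∎

*Proof of Corollary 1.1.* We have

$$1-\mathrm{TV}(x^{\otimes m},y^{\otimes m})=\sum_{|w|=m}\min\{x^w,y^w\}\ge\sum_{|w|=m}\prod_k\min\{x_{w_k},y_{w_k}\}=(1-\delta)^m .$$

Summing over $m$ gives $\Omega\le\Lambda(\delta)$. If $x\ne y$ have the same support, choose $j,k$ with $x_j>y_j>0$ and $y_k>x_k>0$. The inequality is then strict at the word $jk$.

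Let $c=\langle\sqrt x,\sqrt y\rangle=1-h^2/2$. By Cauchy–Schwarz, total variation is at most the Euclidean distance between square roots. Hence

$$\mathrm{TV}(x^{\otimes m},y^{\otimes m})\le\sqrt{2(1-c^m)}\le\sqrt m\,h,$$

and (3) gives $\Omega\le H^{3/2}h$.

For the lower bound, let $C_j(w)$ count the occurrences of $j$ in $w$. As $T_m(C_j(w))$ is a unit vector,

$$\|\tau_m(x_j)-\tau_m(y_j)\|\le2\,\mathrm{TV}(x^{\otimes m},y^{\otimes m}).$$

Apply Lemma 2 to the coordinate maximizing $|x_j-y_j|$, and sum over $m\ge H/2$ using (3). This gives

$$\Omega\ge\frac{H}{4\sqrt{224}}\min\{1,\sqrt H\|x-y\|_\infty\},$$

and $4\sqrt{224}<60$. ∎

### A.3 Exact transfer of an optimal policy

*Proof of Theorem 2.* Let $\mu,\nu$ be the restrictions of $\mu_x,\mu_y$ to words of length at least two. For any $\pi$, the function $f=\phi^\pi-\phi^{\pi_y^*}$ takes values in $[-1,1]$ and vanishes on words of length one. Optimality gives $\langle\nu,f\rangle\le0$. So for every $\lambda\ge0$,

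$$V_x^\pi-V_x^{\pi_y^*}=\langle\mu,f\rangle\le\langle\mu-\lambda\nu,f\rangle\le\|\mu-\lambda\nu\|_1 .$$

This proves the upper bound.

For sharpness, let $\lambda\ge0$ be a median of $\mu(w)/\nu(w)$ under the normalized measure $\nu$. The sets $\{\mu>\lambda\nu\}$ and $\{\mu<\lambda\nu\}$ each carry at most half of the mass of $\nu$. Their masses therefore differ by at most $\nu\{\mu=\lambda\nu\}$.

Set $f=1$ on the first set and $f=-1$ on the second. On the remaining words, give $f$ a constant value in $[-1,1]$ that makes $\langle\nu,f\rangle=0$. Then

$$\langle\mu,f\rangle=\|\mu-\lambda\nu\|_1\ge\Gamma(x,y).$$

For $\epsilon\in(0,1)$, let $\tilde f$ equal $(1-\epsilon)f-\epsilon$ on words of lengths $2,\dots,L$, and zero elsewhere. For large $L$ we have $\langle\nu,\tilde f\rangle<0$.

Apply Lemma 1(ii) with $\phi_1=(-\tilde f)_+$ and $\phi_2=\tilde f_+$. Every optimal policy for $y$ starts with action 1, and so loses at least $\langle\mu,\tilde f\rangle$ under $x$. This tends to $\langle\mu,f\rangle$ as $L\to\infty$ and then $\epsilon\to0$. ∎

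### A.4 Instance-dependent bound

*Proof of Theorem 3.* Write $V=V_y^*(\cdot)$ and $B=2V_{\rm mid}$, so that $0\le V\le B$. Run any policy $\pi$ with team $x$. Evaluating kernels at $(s_t,\mathbf u_t)$, define

$$e_t=\gamma|P_xV-P_yV|,\qquad b_t=V(s_t)-\gamma P_xV,\qquad\mathcal E=\mathbb E\sum_t\gamma^te_t .$$

Telescoping gives $\mathbb E\sum_t\gamma^tb_t=V_y^*\le B$. Therefore

$$V_x^\pi-V_y^*=\mathbb E\sum_t\gamma^t\big(R_x(s_t)-b_t\big).$$

The Bellman inequality $V(s_t)\ge R_y(s_t)+\gamma P_yV$, together with $|R_x-R_y|\le s_{\max}\|x-y\|_\infty$, yields

$$V_x^\pi-V_y^*\le Hs_{\max}\|x-y\|_\infty+\mathcal E. \tag{4}$$

For the greedy policy $\pi_y^*$, the Bellman inequality is an equality, so (4) holds with an absolute value on the left. It suffices to bound $\mathcal E$, for every $\pi$, by the second term of $\Xi$. Indeed, we then have $V_y^*-\Xi\le V_x^{\pi_y^*}\le V_x^*\le V_y^*+\Xi$.

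For any constant $c$,

$$P_xV-P_yV=\sum_j(x_j-y_j)(P_jV-c).$$

Taking $c=B/2$ gives $\mathcal E\le\gamma HV_{\rm mid}\|x-y\|_1$.

Next take $c=P_xV$ and use

$$x_j-y_j=2\sqrt{x_j}(\sqrt{x_j}-\sqrt{y_j})-(\sqrt{x_j}-\sqrt{y_j})^2.$$

Let $\sigma_t^2=P_xV^2-(P_xV)^2$, which is at least $\sum_jx_j(P_jV-P_xV)^2$. Cauchy–Schwarz gives $e_t\le2h\gamma\sigma_t+h^2B$.

The Bellman inequality and $R_y\ge0$ give $b_t\ge-e_t$, so $(b_t)_+\le b_t+e_t$. Shifting the time index in the term $P_xV^2$, we obtain

$$\mathbb E\sum_t\gamma^t(\gamma\sigma_t)^2\le\mathbb E\sum_t\gamma^t\big(V(s_t)^2-(\gamma P_xV)^2\big)\le2B\,\mathbb E\sum_t\gamma^t(b_t)_+\le2B(B+\mathcal E).$$

Put $\kappa=Hh^2$. Another application of Cauchy–Schwarz, followed by the AM–GM inequality, gives

$$\mathcal E\le2\sqrt{2\kappa B(B+\mathcal E)}+\kappa B\le2\sqrt{2\kappa}\,B+\tfrac12\mathcal E+5\kappa B .$$

Hence $\mathcal E\le V_{\rm mid}(8\sqrt{2\kappa}+20\kappa)$, and $8\sqrt2<12$.

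The comparison with (1) follows from $\|x-y\|_1\le d\|x-y\|_\infty\le d\Psi$. ∎

### A.5 Second-order generalization

Vector norms in this subsection are Euclidean.

**Lemma 3 (Uniform curvature).** *For all $\pi,x,y$, the vector $g_y^\pi$ exists, is orthogonal to $\sqrt y$, and has norm at most $H^{3/2}$. Moreover,*

$$\big|V_x^\pi-V_y^\pi-\langle g_y^\pi,\sqrt x-\sqrt y\rangle\big|\le2H^2h^2 .$$

*Proof.* Fix $m$. Let $A$ be the diagonal operator on $(\mathbb R^d)^{\otimes m}$ with entries $\phi^\pi(w)-\frac12$. Its operator norm is at most $\frac12$. Define

$$f_m(x)=\sum_{|w|=m}x^w\big(\phi^\pi(w)-\tfrac12\big),\qquad F_m(v)=\langle Av^{\otimes m},v^{\otimes m}\rangle.$$

Then $f_m(x)=F_m(\sqrt x)$ and $V_x^\pi=H/2+\sum_m\gamma^{m-1}f_m(x)$.

*The gradient.* Let $g_m$ be the projection of $\nabla F_m(\sqrt y)$ onto the orthogonal complement of $\sqrt y$. By the chain rule,

$$(g_m)_j=2\sqrt{y_j}\,\langle\nabla f_m(y),e_j-y\rangle.$$

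On the simplex $|\partial_jf_m|\le m$, so the series for $V^\pi$ can be differentiated termwise. Thus $g_y^\pi=\sum_m\gamma^{m-1}g_m$, which is orthogonal to $\sqrt y$.

Let $Y_0=(\sqrt y)^{\otimes m}$. For $v\perp\sqrt y$, let $Y_1$ be the sum of the $m$ tensors obtained by replacing one factor of $Y_0$ with $v$. These tensors are orthogonal, so $\|Y_1\|=\sqrt m\|v\|$. Since $\langle g_m,v\rangle=2\langle AY_0,Y_1\rangle$, we get $\|g_m\|\le\sqrt m$. By (3), $\|g_y^\pi\|\le H^{3/2}$.

*The remainder.* Write $\sqrt x=c\sqrt y+v$ with $v\perp\sqrt y$. Then $c=1-h^2/2\in[0,1]$ and $\|v\|^2=1-c^2\le h^2$. The tensor $X=(\sqrt x)^{\otimes m}-Y_0$ satisfies $\|X\|^2=2(1-c^m)\le mh^2$.

Expanding the tensor power gives the orthogonal decomposition

$$X-Y_1=(c^m-1)Y_0+(c^{m-1}-1)Y_1+Y_2,$$

where $Y_2$ collects the terms with at least two factors $v$. The three squared norms satisfy

$$(1-c^m)^2\le\frac{m^2h^4}4,\qquad(1-c^{m-1})^2m\|v\|^2\le(1-c^{m-1})mh^2\le\frac{m^2h^4}2,$$

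$$\|Y_2\|^2=\Pr\big[\mathrm{Bin}(m,\|v\|^2)\ge2\big]\le\frac{m^2h^4}2 .$$

Hence $\|X-Y_1\|\le\frac{\sqrt5}2mh^2$. Since $\langle g_m,\sqrt x-\sqrt y\rangle=\langle g_m,v\rangle$,

$$\big|f_m(x)-f_m(y)-\langle g_m,\sqrt x-\sqrt y\rangle\big|=\big|2\langle AY_0,X-Y_1\rangle+\langle AX,X\rangle\big|\le\frac{\sqrt5+1}2\,mh^2\le2mh^2 .$$

Sum with weights $\gamma^{m-1}$ and use (3). ∎

*Proof of Theorem 4.* Lemma 3 gives $\ell_{y,\pi}(x)\le V_x^\pi$. In particular, both

$$D=V_x^*-\ell_{y,\pi}(x)\quad\text{and}\quad D'=V_y^*-\ell_{x,\pi'}(y)$$

are nonnegative. Put

$$p=\frac{g_y^\pi}{8H^2},\qquad p'=\frac{g_x^{\pi'}}{8H^2},\qquad\zeta=\sqrt y+p,\qquad\zeta'=\sqrt x+p'.$$

Adding $D$ and $D'$ and using $\eta$-optimality,

$$\begin{aligned}D+D'&\le2\eta+\langle g_x^{\pi'}-g_y^\pi,\sqrt x-\sqrt y\rangle+4H^2h^2\\&=2\eta+4H^2\big(\|\zeta'-\zeta\|^2-\|p'-p\|^2\big).\end{aligned}$$

For the unit vectors $z=\zeta/\|\zeta\|$ and $z'=\zeta'/\|\zeta'\|$, we have the identity

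$$\|\zeta'-\zeta\|^2=\|\zeta\|\|\zeta'\|\,\|z'-z\|^2+(\|\zeta'\|-\|\zeta\|)^2 .$$

By orthogonality, $\|\zeta\|=\sqrt{1+\|p\|^2}$, and likewise for $\zeta'$. This expression is 1-Lipschitz in $p$, so the last term is at most $\|p'-p\|^2$. Also $\|p\|^2,\|p'\|^2\le1/(64H)$, so $\|\zeta\|\|\zeta'\|\le65/64$. Therefore

$$D\le D+D'\le2\eta+\tfrac{65}{16}H^2\|z'-z\|^2\le2\eta+5H^2\|z'-z\|^2 .\qquad∎$$

### A.6 Optimal rate of combinatorial generalization

Scale geodesic distance on $\mathbb S^{d-1}$ so that antipodal points are at distance $1$. Euclidean distance is at most $3.15$ times this distance.

A cap of radius $\lambda\le1$ has normalized area at least $\lambda^{d-1}$. To see this, note that the polar angle has density proportional to $\sin^{d-2}$, substitute $t\mapsto\lambda t$ in the integral, and use $\sin(\lambda t)\ge\lambda\sin t$.

*Proof of Theorem 5(a).* Put $y_0=x$. For the analysis only, let $\pi_0$ be the output of the training procedure on $y_0$. The points $z_i=z(y_i,\pi_i)$, $0\le i\le M$, are independent and identically distributed.

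Let $\alpha_i$ be the distance from $z_i$ to the nearest $z_k$ with $k\ne i$. The open caps of radius $\alpha_i/2$ about the $z_i$ are disjoint, so

$$\sum_{i=0}^M(\alpha_i/2)^{d-1}\le1.$$

Exchangeability gives $\mathbb E(\alpha_0/2)^{d-1}\le1/(M+1)$. Since $d-1\ge2$, Jensen's inequality gives $\mathbb E\alpha_0^2\le4M^{-2/(d-1)}$.

By Theorem 4 and the definition of $I(x)$,

$$V_x^*-V_x^{\pi_{I(x)}}\le\min_{1\le i\le M}\big(V_x^*-\ell_{y_i,\pi_i}(x)\big)\le2\eta+5(3.15)^2H^2\alpha_0^2 . \tag{5}$$

Take expectations and use $20(3.15)^2<200$. ∎

*Proof of Theorem 5(b).* Let $\mathcal Z$ be the set of points $z(y,\pi)$, where $y$ ranges over all teams and $\pi$ is the trained policy for $y$. Put $\alpha=2M^{-1/(d-1)}$.

By the cap estimate, a subset of $\mathcal Z$ with pairwise distances at least $\alpha$ has at most $M$ points. Take a maximal such subset, and train one team corresponding to each of its points. Every point of $\mathcal Z$ lies within $\alpha$ of the subset. Hence (5) holds for every $x$, with $\alpha$ in place of $\alpha_0$. ∎

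*Proof of Theorem 5(c).* Put

$$q=\lceil(2M)^{1/(d-1)}\rceil\ge2,\qquad\omega=\frac1{(d-1)(q-1)}\ge\frac{M^{-1/(d-1)}}{2d}.$$

Let $\mathcal X$ consist of the teams whose first $d-1$ coordinates lie in $\{0,\omega,\dots,(q-1)\omega\}$. Then $|\mathcal X|=q^{d-1}\ge2M$. Each $x\in\mathcal X$ is realized by giving every agent the capability vector $x$. We use the uniform distribution on $\mathcal X$.

For $y\in\mathcal X$ and a word $w$ of length $m\in\{2,\dots,L\}$, define

$$\phi_y(w)=1-\frac1{4(d-1)}\sum_{j<d}\big\|T_m(C_j(w))-\tau_m(y_j)\big\|^2\in[0,1],$$

and set $\phi_y=0$ on all other words. Build the MMDP of Lemma 1(ii), with actions indexed by $\mathcal X$.

Under $x^{\otimes m}$, the mean of $T_m(C_j(w))$ is $\tau_m(x_j)$. For distinct $x,y\in\mathcal X$, the bias–variance identity and Lemma 2 therefore give

$$\begin{aligned}\langle\mu_x,\phi_x-\phi_y\rangle&=\frac1{4(d-1)}\sum_{m=2}^L\gamma^{m-1}\sum_{j<d}\|\tau_m(x_j)-\tau_m(y_j)\|^2\\&\ge\frac1{448d}\sum_{m=2}^L\gamma^{m-1}\min\{1,m\omega^2\}.\end{aligned}$$

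Shifting the index and using (3),

$$\sum_{m\ge2}\gamma^{m-1}\min\{1,m\omega^2\}\ge\gamma\sum_{m\ge1}\gamma^{m-1}\min\{1,m\omega^2\}\ge\frac{\gamma H}4\min\{1,H\omega^2\}.$$

For large enough $L$, every first action other than $x$ thus costs team $x$ at least

$$G=\frac{\gamma H}{2240\,d}\min\{1,H\omega^2\}.$$

For any policies $\pi_1,\dots,\pi_M$, it follows that

$$\min_i(V_x^*-V_x^{\pi_i})\ge G\Big(1-\max_ip^{\pi_i}(x)\Big)\ge G\Big(1-\sum_ip^{\pi_i}(x)\Big).$$

The average over $x\in\mathcal X$ is at least $G(1-M/|\mathcal X|)\ge G/2$. Substituting the bound on $\omega$ proves the claim, since $2\cdot2240\cdot4<18000$. ∎

*Proof of Corollary 5.1.* Apply part (b) with $\eta=\varepsilon H/4$. It shows that $\lceil(400H/\varepsilon)^{(d-1)/2}\rceil$ policies suffice.

Put $c_d=1/(36000d^3)$. If $\varepsilon<c_d$ and $M<(c_dH/\varepsilon)^{(d-1)/2}$, part (c) gives a game in which every library of size $M$ loses more than $\varepsilon H$ on some team. ∎

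### A.7 Nearest-team transfer

*Proof of Theorem 6.* The initial state has zero rewards. There, agent 1 chooses $k\in\{1,2\}$, and the game moves to an absorbing state with $r_j=\mathbf 1\{j=k\}$. Action $k$ has value $\gamma Hx_k$.

Put $q=\lceil M^{1/(d-2)}\rceil$ and $\omega=1/(2dq)$. Choose $M$ distinct vectors

$$(x_3,\dots,x_d)\in\{0,\omega,\dots,(q-1)\omega\}^{d-2}.$$

Each has coordinate sum $\sigma\le\frac12$. Extend each vector to two *twin* teams by setting

$$(x_1,x_2)=\Big(\frac{1-\sigma}2\pm\frac\omega4,\ \frac{1-\sigma}2\mp\frac\omega4\Big).$$

We use the uniform distribution on these $2M$ teams. In $\|\cdot\|_\infty$, twins are at distance $\omega/2$, and all other distinct pairs are at distance at least $\omega$.

The probability that the training sample misses the test team but contains its twin is

$$\Big(1-\frac1{2M}\Big)^M-\Big(1-\frac1M\Big)^M\ge\frac12-\frac1e>\frac18 .$$

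On this event, the rule deploys the twin's optimal policy and loses $\gamma H\omega/2$. Since $q\le2M^{1/(d-2)}$, the expected loss is at least

$$\frac{\gamma H\omega}{16}\ge\frac{\gamma H}{64d}\,M^{-1/(d-2)}.\qquad∎$$
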